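# On Conjugate Gradient Type Error Bounds for the Preconditioned Newton's Method for Concave Mildly Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider the system

$$F(u):=\beta(u)+Au-r=0, \tag{1}$$

where $A$ is a real $N\times N$ matrix, $r\in\mathbb R^N$, and $\beta$ acts componentwise. Implicit time steps for the porous medium and Richards equations have this form, often with a very steep $\beta$. Newton's method can then be arbitrarily slow. Nonlinear preconditioners such as ASPIN [3] and RASPEN [5] are a common remedy, although in general the preconditioned iteration may cycle [10].

For concave $\beta$ and M-matrix Jacobians, Brenner [2], extending [1], proved that Newton's method preconditioned by a nonlinear multi-splitting converges from every initial guess, monotonically after the first step. This covers block Jacobi, block Gauss–Seidel and one-level RASPEN. The theorem gives no rate, and insensitivity to the mesh size is observed in [2] only numerically. A related monotone convergence analysis for nonlinear elimination is announced in [9].

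The closest quantitative results known to us concern other algorithms. Park [14] proved that the one-level nonlinear additive Schwarz iteration reduces the energy error by a factor $1-cH\delta$, independently of the nonlinearity, where $H$ is the subdomain size and $\delta$ the overlap. For PageRank problems, Zhou [17] and Cui, Wei and Yang [4] bounded the number of active-set expansions by the square root of the condition number, up to logarithms. Zhou's proof uses orthogonal increments and Chebyshev polynomials, as ours does. These two works treat a particular obstacle problem, without nonlinear subdomain solves.

We prove global rates for the method of [2], with no damping or other modification. The rates depend on $\beta$ only through a lower bound on its slopes, which may be taken to be zero when $A$ is an M-matrix and the splittings are regular.

* In the setting of [2], and without differentiability, the error obeys the bound of the *linear* multi-splitting iteration, and also a global superlinear bound (Theorem 1).
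* For symmetric $A$, block Jacobi–Newton obeys the Chebyshev bound of the preconditioned conjugate gradient (CG) method and a determinant bound of Kaporin's type [8]. Overlapping RASPEN obeys bounds of the same form, at two iterations per CG step. This is our main result (Theorem 2). The Chebyshev bound is sharp and fails without symmetry (Proposition 3).
* For the finite difference Neumann Laplacian in any dimension, with slopes bounded below and overlap $\delta>0$, RASPEN reaches accuracy $\varepsilon$ from any initial guess in $O\big((H\delta)^{-1/2}\log\frac1{\delta\varepsilon}\big)$ iterations, uniformly in the mesh size $h$. In one dimension, $O(H^{-1}\log\frac1h+\log\frac1\varepsilon)$ iterations suffice even without overlap (Corollary 1).

All counts refer to outer iterations, with exact local and linear solves. Inequalities between vectors or matrices are entrywise, $\preceq$ is the order of quadratic forms, and M-matrices are nonsingular. We assume the following.

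**(A₁)** Each $\beta_k:\mathbb R\to\mathbb R$ is nondecreasing and concave. We write $\beta'(u)$ for the diagonal matrix of right derivatives.

**(A₂)** $A+\beta'(u)$ is an M-matrix for all $u$, and (1) has a solution $u^*$.

Solvability is automatic if $A$ is an M-matrix [13]. In general it must be assumed, as the example $A=0$, $\beta(u)=-e^{-u}$ shows.

Let $\ell_y(z)=\beta(y)+\beta'(y)(z-y)$. Concavity gives $\beta\le\ell_y$ and

$$\ell_y(z)\le \ell_v(z)\qquad\text{whenever } v\le y\le z. \tag{2}$$

Since $F(v)-F(u)\le(A+\beta'(u))(v-u)$, the inequality $F(u)\le F(v)$ implies $u\le v$. This *comparison principle* holds for every system of the form (1) with M-matrix Jacobians. We call $w$ a *subsolution* if $F(w)\le0$; then $w\le u^*$. We also recall a classical result.

**Proposition 1 (O'Leary and White [12])** *Let $B^{-1}\ge0$ and $B=U_i-Q_i$, with $U_i^{-1}\ge0$ and $U_i^{-1}Q_i\ge0$. If the diagonal matrices $E_i\ge0$ sum to $I$, then $\rho(\sum_iE_iU_i^{-1}Q_i)<1$.*

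Section 2 contains the convergence analysis. Section 3 applies it to the model problem and discusses sharpness.

## 2 Nonlinear multi-splitting method

### 2.1 General splittings

Let $A=P_i-Q_i$ for $i=1,\dots,K$, and let the diagonal matrices $E_i\ge0$ sum to $I$. As in [2], the splittings are weakly regular and the local problems are solvable:

**(A₃)** For all $i$ and $u$, the matrix $P_i+\beta'(u)$ is an M-matrix and $(P_i+\beta'(u))^{-1}Q_i\ge0$. The map $M_i=\beta+P_i$ is onto.

Set

$$G_i(u)=M_i^{-1}(Q_iu+r),\qquad J_i(u)=\big(P_i+\beta'(G_i(u))\big)^{-1}Q_i,$$

and $G=\sum_iE_iG_i$, $J=\sum_iE_iJ_i$. Newton's method for $u-G(u)=0$ reads

$$u_{n+1}=G(u_n)+J(u_n)(u_{n+1}-u_n). \tag{3}$$

We write $e_n=u^*-u_n$.

Let $\bar u$ be the componentwise maximum of $u^*,G_1(u_0),\dots,G_K(u_0)$. Fix a diagonal matrix $D$ with $0\le D\le\beta'(\bar u)$ such that the matrix conditions in (A₂) and (A₃) hold with $D$ in place of $\beta'(u)$. The choice $D=\beta'(\bar u)$ is always possible. So is $D=0$ if $A$ is an M-matrix and all $Q_i\ge0$. Put

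$$B=A+D,\qquad T=\sum_iE_i(P_i+D)^{-1}Q_i,\qquad \chi=\|(I-T)^{-1}T\|_F .$$

By Proposition 1, $\rho(T)<1$.

**Theorem 1 (Uniform global convergence)** *Assume (A₁)–(A₃). For every $u_0$ the iteration (3) is well defined, and*

$$0\le e_1\le(I-T)^{-1}T|e_0|,\qquad \|e_{n+1}\|_2\le\chi^{\,n+1}n^{-n/2}\|e_0\|_2\quad(n\ge1). \tag{4}$$

*For $n\ge1$, and also for $n=0$ if $u_0$ is a subsolution,*

$$u_n\le G(u_n)\le u_{n+1}\le u^*,\qquad e_{n+1}\le Te_n. \tag{5}$$

*Proof* Since $M_i$ is concave and $M_i(G_i(v))-M_i(G_i(u))=Q_i(v-u)$,

$$G_i(v)-G_i(u)\ge J_i(u)(v-u). \tag{6}$$

In particular $G_i$ is isotone. If $D_1\le D_2$ are among the matrices $D$ and $\beta'(u)$, then

$$(P_i+D_1)^{-1}Q_i-(P_i+D_2)^{-1}Q_i=(P_i+D_2)^{-1}(D_2-D_1)(P_i+D_1)^{-1}Q_i\ge0 .$$

Hence $J(u_0)\le T$, and $J(u)\le J(v)\le T$ for $u\le v\le u^*$.

Write $J_n=J(u_n)$ and $R=(I-T)^{-1}$. Whenever $J_n\le T$, we have $I\le(I-J_n)^{-1}\le R$, and (6) gives

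$$0\le(I-J_n)e_{n+1}=G(u^*)-G(u_n)-J_ne_n\le(J(u^*)-J_n)e_n .$$

By induction, all iterates exist and $e_n\ge0$ for $n\ge1$. The first bound in (4) follows from $|J(u^*)-J_0|\le T$.

Let $s_n=G(u_n)-u_n$. By (3) and (6),

$$0\le s_{n+1}\le(J_{n+1}-J_n)(u_{n+1}-u_n).$$

If $u_0$ is a subsolution, then also $s_0\ge0$ by comparison. From $s_n\ge0$ we obtain $u_{n+1}\ge G(u_n)\ge u_n$ and

$$e_{n+1}\le e_n-s_n=G(u^*)-G(u_n)\le Te_n .$$

This proves (5) and shows that $e_n\le Rs_n$. Therefore $e_{n+1}\le R(J_{n+1}-J_n)e_n$ for $n\ge1$.

The matrices $R(J_{m+1}-J_m)$, $m\ge1$, are nonnegative and their sum is at most $RT$. So their squared Frobenius norms sum to at most $\chi^2$. By the arithmetic–geometric mean inequality, the product of the first $n$ norms is at most $(\chi^2/n)^{n/2}$. Since $\|e_1\|_2\le\chi\|e_0\|_2$, this completes the proof of (4). □

The last argument is related to Radzik's analysis of the scalar Newton method [15].

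### 2.2 Symmetric matrices

We now add the assumption

**(A₄)** $A$ is symmetric and $Q_i\ge0$ for all $i$.

Then $F$ is the gradient of the convex energy

$$\mathcal E(u)=\tfrac12(u-u^*)^TA(u-u^*)+\sum_k\int_{u_k^*}^{u_k}\big(\beta_k(t)-\beta_k(u_k^*)\big)\,dt .$$

Let $\lambda>0$ be the smallest eigenvalue of $B$. For $u\le u^*$ we have $2\mathcal E(u)\ge\lambda\|u-u^*\|_2^2$.

Given a partition $\pi$ of the indices, write $A=P^\pi-Q^\pi$, where $P^\pi$ is the block diagonal part of $A$. Call $\pi$ *compatible* if, for every block $\omega$ and every $i$ such that $E_i$ is nonzero on $\omega$, the matrix $Q_i$ vanishes on $\omega\times\omega$.

For block Jacobi and block Gauss–Seidel, the defining partition is compatible. For RASPEN, $P_i$ keeps the diagonal of $A$ and its entries in $\Omega_i\times\Omega_i$, where the subdomain $\Omega_i$ contains the support of $E_i$ [6]. A partition is then compatible if each block meeting the support of $E_i$ lies in $\Omega_i$.

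Fix compatible partitions $\pi_1,\dots,\pi_q$ and put $B_j=P^{\pi_j}+D$. Let $\kappa>q$ be such that every $v\ge0$ has a decomposition

$$v=\sum_{j=1}^qv_j,\qquad v_j\ge0,\qquad q\sum_{j=1}^q v_j^TB_jv_j\le\kappa\,v^TBv. \tag{7}$$

This is the stable decomposition condition of linear Schwarz theory [16], with nonnegative pieces. Set $\mu=1-1/\kappa$ and $\nu=\min_j\det B_j/\det B$. With $\mathcal T_n$ the Chebyshev polynomial of degree $n\ge1$, define

$$\theta_n=\min\Big\{\mathcal T_n(1/\mu)^{-2},\ (\nu^{1/n}-1)^n\Big\}\le\min\Big\{4e^{-2n\sqrt{2/\kappa}},\ \nu^24^{-n}\Big\}. \tag{8}$$

For $q=1$ and $Q^{\pi_1}\neq0$, one may take $\mu=\rho(B_1^{-1}Q^{\pi_1})$. The first entry of $\theta_n$ is then the classical bound for CG applied to $B$ with preconditioner $B_1$, and $\nu$ is Kaporin's condition number [8].

**Theorem 2 (Conjugate gradient bounds)** *Assume (A₁)–(A₄), and let $n\ge1$.*

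*(i) If $u_0$ is a subsolution, then $\lambda\|e_{2n}\|_2^2\le2\theta_n\,\mathcal E(u_0)$.*

*(ii) For any $u_0$, and any $\phi\ge e_1$ with $B\phi\ge0$,*

$$\lambda\|e_{2n+2}\|_2^2\le q\kappa\,\theta_n\,\phi^TB\phi .$$

*(iii) If $K=1$, then*

$$\mathcal E(u_{m+n})\le\theta_n\,\mathcal E(u_m)$$

*for all $m\ge1$, and also for $m=0$ if $u_0$ is a subsolution.*

By (4), the vector $\phi$ in (ii) can be a multiple of $B^{-1}\mathbf 1$ determined by $T$, $B$ and $|e_0|$ alone.

With overlap, the linear problems solved by RASPEN have no evident symmetric structure. We therefore compare RASPEN with an auxiliary scheme that has one.

Let $\mathcal N(y)$ be the solution $z$ of $Az+\ell_y(z)=r$, that is, the ordinary Newton step from $y$. It is a subsolution, and $\mathcal N(w)\ge w$ if $w$ is a subsolution.

For a subsolution $w$, let $y=G^\pi(w)$ solve $\beta(y)+P^\pi y=Q^\pi w+r$. This system has the subsolution $w$ and the supersolution $u^*$, so it has a unique solution, which lies between them. Moreover, $F(y)=Q^\pi(w-y)\le0$. The off-diagonal entries of $A$ are nonpositive, so a componentwise maximum of subsolutions is a subsolution. Thus

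$$\mathcal G(w)=\max_jG^{\pi_j}(w)$$

is a subsolution, and $\mathcal G(w)\ge w$.

**Lemma 1** *Suppose that (5) holds at index $m$.*

*(a) If $w\le u_m$ is a subsolution, then $\mathcal G(w)\le G(u_m)\le u_{m+1}$.*

*(b) If $v\le G_i(u_m)$ for all $i$, then $\mathcal N(v)\le u_{m+1}$. This applies to every subsolution $v\le u_m$.*

*Proof* (a) Let $\omega$ be a block of $\pi_j$ on which $E_i$ is nonzero, and let $y=G_i(w)\ge w$. By compatibility,

$$\beta(y)_\omega+A_{\omega\omega}y_\omega=r_\omega-(P_i)_{\omega\omega^c}y_{\omega^c}+(Q_i)_{\omega\omega^c}w_{\omega^c}\ge r_\omega-A_{\omega\omega^c}w_{\omega^c}.$$

Comparison on $\omega$ gives $y_\omega\ge G^{\pi_j}(w)_\omega$. Hence $\mathcal G(w)\le G(w)\le G(u_m)$.

(b) Put $y_i=G_i(u_m)$ and $z_i=y_i+J_i(u_m)(u_{m+1}-u_m)\ge y_i$. Then

$$P_iz_i+\ell_{y_i}(z_i)=Q_iu_{m+1}+r,\qquad u_{m+1}=\sum_iE_iz_i. \tag{9}$$

Let $z=\min_iz_i$, so that $z\le u_{m+1}$. Given $k$, choose $i$ with $z_k=(z_i)_k$. Then $(P_iz)_k\ge(P_iz_i)_k$ and $Q_iz\le Q_iu_{m+1}$, while $\ell_v(z)_k\ge\ell_{y_i}(z_i)_k$ by (2). Hence $Az+\ell_v(z)\ge r$, and $\mathcal N(v)\le z\le u_{m+1}$.

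Finally, a subsolution $v\le u_m$ satisfies $v\le G_i(v)\le G_i(u_m)$. □

In particular, from a subsolution the preconditioned method never falls behind the ordinary Newton method. A comparison of this kind for nonlinear elimination appears in [11].

**Proposition 2** *Let $w_0$ be a subsolution and $w_{m+1}=\mathcal N(\mathcal G(w_m))$. Then $\mathcal E(w_n)\le\theta_n\mathcal E(w_0)$.*

We prove this in Section 2.3.

*Proof of Theorem 2* (i) Take $w_0=u_0$. Lemma 1 gives $w_n\le u_{2n}\le u^*$ by induction, and Proposition 2 applies.

(iii) For $K=1$, equation (9) says that $u_{m+1}=\mathcal N(G(u_m))$, as observed in [2]. So $u_m$ is a subsolution for the stated $m$. Take $w_0=u_m$. Lemma 1(a), followed by Lemma 1(b) with $v=\mathcal G(w_n)$, gives $w_n\le u_{m+n}$ by induction. Since $\mathcal E$ is convex and $\nabla\mathcal E(u_{m+n})\le0$, it follows that $\mathcal E(u_{m+n})\le\mathcal E(w_n)$.

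(ii) The map $\gamma(x)=\beta(u^*)-\beta(u^*-x)-Dx$ is convex and nondecreasing for $x\ge0$, and $\gamma(0)=0$. Hence $u^*-\phi$ is a subsolution below $u_1$. Take $w_0=\mathcal G(u^*-\phi)$. By Lemma 1, $w_n\le u_{2n+2}$. It remains to show that $2\mathcal E(w_0)\le q\kappa\,\phi^TB\phi$.

We have $g:=u^*-w_0=\min_jg_j$, where $0\le g_j\le\phi$ and $B_jg_j+\gamma(g_j)=(B_j-B)\phi$. Using the convexity of $\gamma$, then $Bg+\gamma(g)=-F(w_0)\ge0$, and finally $B\phi\ge0$, we get

$$2\mathcal E(w_0)\le g^T(Bg+\gamma(g))\le\phi^T(Bg+\gamma(g))\le\phi^TB\phi+\phi^T\gamma(g).$$

Decompose $\phi=\sum_jv_j$ as in (7). Let $\psi_j$ minimize $\psi^TB_j\psi$ subject to $\psi_k\ge\phi_k$ at all $k$ where $q(v_j)_k\ge\phi_k$. The optimality conditions give $B_j\psi_j\ge0$, hence $\psi_j\ge0$. They also give

$$\psi_j^TB_j\phi=\psi_j^TB_j\psi_j\le q^2v_j^TB_jv_j .$$

Every index is constrained for some $j$, so $\sum_j\psi_j\ge\phi$. Therefore

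$$\phi^T\gamma(g)\le\sum_j\psi_j^T\gamma(g_j)=\sum_j\psi_j^T(B_j\phi-B\phi-B_jg_j)\le(q\kappa-1)\,\phi^TB\phi. \qquad\square$$

### 2.3 Proof of Proposition 2

We enlarge the space so that the iterates satisfy the orthogonality relations of CG, some of them as inequalities.

Fix $n$ and assume $w_n\ne u^*$. Put

$$x_m=u^*-w_m,\qquad g_{j,m}=u^*-G^{\pi_j}(w_m),\qquad g_m=\min_jg_{j,m},\qquad g_{-1}=x_0 .$$

Then

$$0\le x_{m+1}\le g_m\le g_{j,m}\le x_m. \tag{10}$$

*Step 1: lifting.* For each $k$, choose a finite subset of $[(w_0)_k,u_k^*]$ containing the $k$th components of $w_0$, of $u^*$, and of all $G^{\pi_j}(w_m)$ with $m\le n$. Replace $\beta_k$ by the minimum of its right tangents at these points.

The values and right derivatives at these points are unchanged, and so are the equations satisfied by the vectors above. As the subsets fill the intervals, the modified energy converges to $\mathcal E$ on $[w_0,u^*]$. We may therefore assume that, for $t\ge0$,

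$$\beta_k(u_k^*)-\beta_k(u_k^*-t)=\beta_k'(u_k^*)\,t+\sum_{l\in L_k}c_l(t-\tau_l)^+,$$

with disjoint finite sets $L_k$, $c_l>0$ and $\tau_l\ge0$. The right derivative at $u_k^*-t$ is $\beta_k'(u_k^*)$ plus the sum of the $c_l$, $l\in L_k$, with $\tau_l<t$.

For $l\in L_k$ and $x\in\mathbb R^N$, write $x^l$ for the $k$th component of $x$. Introduce one auxiliary unknown for each $l$. For $X=(x,\xi)$ and $V=(v,\zeta)$, define

$$a(X,V)=x^T(A+\beta'(u^*))v+\sum_lc_l(x^l-\xi_l)(v^l-\zeta_l),\qquad p_j(X,V)=a(X,V)+x^TQ^{\pi_j}v .$$

Both are scalar products, and their matrices are M-matrices.

Let $[x|g]=(x,\xi)$, where $\xi_l=\tau_l$ if $\tau_l<g^l$ and $\xi_l=x^l$ otherwise. If $0\le x'\le g'\le x\le g$, then $[x|g]\ge[x'|g']\ge0$, and the two vectors agree at every $l$ with $\tau_l<(g')^l$.

For $0\le m\le n$, set

$$X_m=[x_m|g_{m-1}],\qquad S_{j,m}=X_m-[g_{j,m}|g_{j,m}],\qquad Z_m=X_m-X_{m+1},$$

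with the convention $X_{n+1}=0$. By (10), all these vectors are nonnegative. Also

$$a(X_0,X_0)=2\mathcal E(w_0),\qquad a(X_n,X_n)\ge2\mathcal E(w_n).$$

It thus suffices to prove $a(X_n,X_n)\le\theta_n\,a(X_0,X_0)$.

*Step 2: orthogonality.* For $1\le m\le n$, let $\mathcal V_m$ consist of the vectors $(v,\zeta)$ with $\zeta_l=0$ whenever $\tau_l<g_{m-1}^l$. Let $\mathcal V_{n+1}$ be the whole space. These spaces increase with $m$, and $Z_m,S_{j,m}\in\mathcal V_{m+1}$.

The Newton equation $w_m=\mathcal N(u^*-g_{m-1})$ gives

$$a(X_m,V)=0\qquad(V\in\mathcal V_m,\ m\ge1). \tag{11}$$

The equation defining $G^{\pi_j}(w_m)$ gives, for every $V=(v,\zeta)$,

$$p_j(S_{j,m},V)=a(X_m,V)+\sum_lc_l(g_{j,m}^l-\tau_l)^+\zeta_l. \tag{12}$$

The last sum is nonnegative if $V\ge0$. It vanishes if $V=S_{j,m}$ or $V\in\mathcal V_m$.

It follows that $Z_m$ is $a$-orthogonal to $\mathcal V_m$, and $S_{j,m}$ is $p_j$-orthogonal to $\mathcal V_m$. In particular, the $Z_m$ are mutually $a$-orthogonal, and for fixed $j$ the $S_{j,m}$ are mutually $p_j$-orthogonal.

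The numbers $\alpha_m=a(Z_m,Z_m)$ are positive, since $w_{m+1}=w_m$ would force $w_m=u^*$. Put $\Lambda_0=1/\alpha_0$ and $\Lambda_m=1/\alpha_m+1/\alpha_{m-1}$ for $m\ge1$.

Suppose that $W\in\mathcal V_{m+1}$ is nonnegative and that $\eta:=a(X_m,W)\ge0$. If $m\ge1$, suppose also that $W$ is $p_j$-orthogonal to $\mathcal V_m$. We claim that

$$a(W,W)\ge\eta^2\Lambda_m. \tag{13}$$

Indeed, $a(Z_m,W)=\eta$ by (11). For $m\ge1$, (12) gives $a(X_{m-1},W)\le p_j(S_{j,m-1},W)=0$, so $a(Z_{m-1},W)\le-\eta$. Bessel's inequality now yields (13).

Take $W=S_{j,m}$. Then $\eta=p_j(W,W)\ge a(W,W)$, because $Q^{\pi_j}\ge0$ and $W\ge0$. Hence

$$p_j(S_{j,m},S_{j,m})\le1/\Lambda_m. \tag{14}$$

*Step 3: the Chebyshev bound.* Let $t=(t_0,\dots,t_n)\ge0$ and $V=\sum_mt_mX_m=(v,\zeta)$. Write the decomposition (7) of $v$ as $(v_j)_k=\vartheta_{j,k}v_k$, with $\vartheta_{j,k}\ge0$ and $\sum_j\vartheta_{j,k}=1$. Define $V_j\ge0$ by multiplying $v_k$ and all $\zeta_l$, $l\in L_k$, by $\vartheta_{j,k}$.

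The difference $a(V,V)-v^TBv$ is a sum of nonnegative terms, each involving a single index $k$. Since $\sum_j\vartheta_{j,k}^2\le1$ and $\kappa>q$, we get $q\sum_jp_j(V_j,V_j)\le\kappa\,a(V,V)$. By (12), the Cauchy–Schwarz inequality, orthogonality and (14),

$$a(V,V)\le\sum_jp_j\Big(\sum_mt_mS_{j,m},V_j\Big)\le\Big(q\sum_m\frac{t_m^2}{\Lambda_m}\Big)^{1/2}\Big(\frac\kappa q\,a(V,V)\Big)^{1/2}.$$

Let $\Lambda=\operatorname{diag}(\Lambda_m)$, and let $\Gamma$ be the Gram matrix

$$\Gamma_{mm'}=a(X_m,X_{m'})=\sum_{i\ge\max(m,m')}\alpha_i .$$

We have shown that $t^T\Gamma t\le\kappa\,t^T\Lambda^{-1}t$ for $t\ge0$. Since $\Gamma\ge0$, this holds for all $t$. Thus $L=\Gamma^{-1}$ satisfies $L\succeq\Lambda/\kappa$.

Explicitly,

$$t^TLt=\sum_{m=0}^n\frac{(t_m-t_{m+1})^2}{\alpha_m},\qquad t_{n+1}=0 .$$

So $L$ is tridiagonal with diagonal $\Lambda$. Changing the sign of every other coordinate gives $2\Lambda-L\succeq\Lambda/\kappa$. Hence $U=I-\Lambda^{-1}L$ has its spectrum in $[-\mu,\mu]$. It is self-adjoint for the scalar product defined by $L$.

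Let $f$ be the column of $\Gamma$ with index $0$, and let $y=\mathcal T_n(U/\mu)f/\mathcal T_n(1/\mu)$. The vector $(I-U)f=\Lambda^{-1}Lf$ is supported at index $0$. The difference $f-y$ is obtained from it by applying a polynomial in $U$ of degree at most $n-1$. As $U$ is tridiagonal, $y_n=f_n=\alpha_n$. Therefore

$$a(X_n,X_n)=\alpha_n=\frac{y_n^2}{\alpha_n}\le y^TLy\le\frac{f^TLf}{\mathcal T_n(1/\mu)^2}=\frac{a(X_0,X_0)}{\mathcal T_n(1/\mu)^2}.$$

*Step 4: the determinant bound.* Fix $j$ attaining the minimum in the definition of $\nu$, and write $p=p_j$. Let $\nu_m$ be the ratio of the determinants of $p$ and $a$ on $\mathcal V_m$.

Eliminating the auxiliary unknowns shows that $\nu_{n+1}=\det(P^{\pi_j}+D')/\det(A+D')$ with $D'=\beta'(u^*)$. For diagonal $D'\ge D$, the derivative of the logarithm of this ratio with respect to $D'_{kk}$ is

$$\big((P^{\pi_j}+D')^{-1}-(A+D')^{-1}\big)_{kk}\le0 .$$

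Hence $\nu_{n+1}\le\nu$.

Attach the auxiliary unknowns of $L_k$ to the block of $\pi_j$ containing $k$. Then $p$ is block diagonal and agrees with $a$ on each block. For $1\le m\le n$, let $\mathcal W$ be the $p$-orthogonal complement of $\mathcal V_m$ in $\mathcal V_{m+1}$.

The spaces $\mathcal V_m$ and $\mathcal W$ have $p$-orthonormal bases of vectors supported in single blocks. In these bases the matrix of $a$ has unit diagonal. By Hadamard's inequality, $\nu_1\ge1$, and the matrix $\Sigma_0$ of $a$ on $\mathcal W$ satisfies $\det\Sigma_0\le1$.

We have $\nu_m/\nu_{m+1}=\det\Sigma$, where the Schur complement $\Sigma$ represents the form

$$W\mapsto\min_{V\in\mathcal V_m}a(W-V,W-V)$$

on $\mathcal W$. Since $0\prec\Sigma\preceq\Sigma_0$, the determinant $\det\Sigma$ is at most the smallest eigenvalue of $\Sigma_0^{-1}\Sigma$.

To estimate this eigenvalue, let $W$ be the $p$-orthogonal projection of $Z_m$ onto $\mathcal W$. It agrees with $Z_m\ge0$ at the coordinates that vanish on $\mathcal V_m$. At the other coordinates it solves the homogeneous equations of the M-matrix of $p$. So $W\ge0$.

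Since $W-Z_m\in\mathcal V_m$, the minimum above equals $\alpha_m$, and $a(X_m,W)=\alpha_m$. By (13),

$$\frac{\nu_{m+1}}{\nu_m}\ge\frac{a(W,W)}{\alpha_m}\ge1+\frac{\alpha_m}{\alpha_{m-1}} .$$

Multiplying over $m$ and using the superadditivity of the geometric mean, we obtain

$$\nu^{1/n}\ge\prod_{m=1}^n\Big(1+\frac{\alpha_m}{\alpha_{m-1}}\Big)^{1/n}\ge1+\Big(\frac{\alpha_n}{\alpha_0}\Big)^{1/n}.$$

Since $\alpha_0\le a(X_0,X_0)$, this is the second bound. □

## 3 Model problem and sharpness

Let the unknowns be attached to the $N=h^{-d}$ cell centers of a uniform grid on $(0,1)^d$. Let $A$ be the Neumann Laplacian, $(Av)_k=h^{-2}\sum_{l\sim k}(v_k-v_l)$.

Partition the grid into cubic *cores* of side $H\le1/2$, and let $E_i$ be the indicator of the $i$th core. Let $\Omega_i$ consist of the nodes within maximum-norm distance $\delta$ of that core, where $\delta\in[0,H]$ is a multiple of $h$. The case $\delta=0$ is block Jacobi–Newton. Put $\bar\delta=\delta+h$.

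**Corollary 1** *Assume (A₁)–(A₃) and $\beta'(\bar u)\ge\sigma I$ for some $\sigma>0$. There are constants $c,C>0$, depending only on $d$ and $\sigma$, such that RASPEN satisfies*

$$N^{-1/2}\|e_{2n+2}\|_2\le C\,\bar\delta^{-3}\exp\big(-cn\sqrt{H\bar\delta}\,\big)\,\|e_0\|_\infty$$

*for every $u_0$ and $n\ge1$. If $d=1$, the exponential may be replaced by $(C/h^2)^{1/H}\,2^{-n}$.*

*Proof* Take $D=\sigma I$, so that $\lambda=\sigma$. Let $\pi_0$ be the partition into cores, and let $\mathcal I$ be the set of nodes having a neighbor in another core.

*Estimate of $\kappa$.* On a grid segment crossing a core,

$$\max v_k^2\le2\frac hH\sum v_k^2+2\frac Hh\sum(v_k-v_{k+1})^2 .$$

Summing over segments gives the usual strip estimate [16]

$$\sum_{\operatorname{dist}(k,\mathcal I)\le\bar\delta}v_k^2\le C\frac{\bar\delta}H\,v^TBv. \tag{15}$$

If $\delta=0$, we use $\pi_0$ alone. Since $v^TQ^{\pi_0}v\le Ch^{-2}\sum_{k\in\mathcal I}v_k^2$, estimate (15) gives (7) with $\kappa\le C/(H\bar\delta)$.

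If $\delta\ge h$, let $b=\lfloor\bar\delta/(2h)\rfloor$ and use integer coordinates $k=(k_1,\dots,k_d)$. For $s\in\{0,1\}^d$, let $\pi_s$ be the partition into cubes of $2b$ nodes per side, with lower corners in $bs+2b\mathbb Z^d$. These cubes have diameter at most $\delta$, so $\pi_s$ is compatible. The functions

$$\vartheta_0=\min\Big\{1,\frac{\operatorname{dist}(\cdot,\mathcal I)}\delta\Big\},\qquad \vartheta_s(k)=(1-\vartheta_0(k))\prod_{i=1}^d\frac{\operatorname{dist}(k_i,\,bs_i+2b\mathbb Z)}b$$

form a partition of unity. Each vanishes at one end of every edge cut by its partition. So $v_j=\vartheta_jv$ satisfies $v_j^TB_jv_j=v_j^TBv_j$.

Along an edge, these functions change by at most $Ch/\bar\delta$, and they change only within the strip in (15). The product rule therefore gives

$$\sum_jv_j^TB_jv_j\le2v^TBv+C\bar\delta^{-2}\sum_{\operatorname{dist}(k,\mathcal I)\le\bar\delta}v_k^2 .$$

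Thus (7) holds with $q=2^d+1$ and $\kappa\le C/(H\bar\delta)$.

*The first step.* On $\Omega_i$, the vector $z=\mathbf 1-(P_i+D)^{-1}Q_i\mathbf 1$ solves $B_{\Omega_i\Omega_i}z=\sigma\mathbf 1$. Let $k$ be a node of the $i$th core. The barrier $\varphi_l=(\bar\delta^2-h^2|l-k|_2^2)^+$ vanishes outside $\Omega_i$ and satisfies $B\varphi\le(2d+4\sigma)\mathbf 1$. Hence $z_k\ge c\bar\delta^2$, and so $\|T\|_\infty\le1-c\bar\delta^2$.

By (4), $\|e_1\|_\infty\le C\bar\delta^{-2}\|e_0\|_\infty$. Theorem 2(ii) with $\phi=\|e_1\|_\infty\mathbf 1$, together with (8), gives the first claim.

*One dimension.* The matrix $Q^{\pi_0}$ has fewer than $1/H$ positive eigenvalues, since each cut edge contributes at most one. So fewer than $1/H$ eigenvalues of $(P^{\pi_0}+D)^{-1}B$ lie below $1$, and each is at least $ch^2$. Hence $\nu\le(C/h^2)^{1/H}$, and (8) applies. □

The corollary covers a porous medium time step started from a positive subsolution, as in the experiment of [2]. The iterates stay in $[u_0,u^*]$, so $\beta$ may be extended affinely below $u_0$. The constant $\sigma$ is then determined by any upper bound for $u^*$.

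We turn to lower bounds. The matrix in (a) below corresponds to the classical worst case for CG [7].

**Proposition 3** *Let $n\ge1$ and $\mu\in(0,1)$. In the following statements $u_0=0$ is a subsolution, and the suprema are taken over smooth $\beta$ satisfying (A₁).*

*(a) There are a symmetric M-matrix $A$, whose Jacobi matrix has spectral radius $\mu$, and a vector $r$, such that Jacobi–Newton satisfies $\sup\mathcal E(u_n)/\mathcal E(u_0)=\mathcal T_n(1/\mu)^{-2}$.*

*(b) There are a nonsymmetric M-matrix $A$, whose Jacobi matrix has spectral radius $\mu$, and a vector $r$, such that Jacobi–Newton satisfies $\sup\|e_n\|_\infty/\|e_0\|_\infty\ge\mu^n$.*

*(c) In Corollary 1 with $\sigma=1$ and $h$ small, there is an $r$ such that $\sup N^{-1/2}\|e_n\|_2/\|e_0\|_\infty\ge c_0$ whenever $n\le1/(8H)$. Here $c_0>0$ is an absolute constant.*

*Proof* Let $A$ be an M-matrix and $r\ge0$. Take $\beta_k(t)=\varepsilon(1-e^{-t/\varepsilon^3})$ and let $\varepsilon\to0$. Then $0\le u_m\le u^*\le x:=A^{-1}r$, and $u^*\to x$. We regard the Jacobi splitting as RAS with one-point subdomains.

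Suppose that $r=0$ and $Q_iu_m=O(\varepsilon^2)$ on $\Omega_i$. On $\Omega_i$, comparison gives $y_i=O(\varepsilon^2)$ in (9), and the local equation then gives $\beta(y_i)=O(\varepsilon^2)$. For small $\varepsilon$, the slopes there satisfy

$$\beta_k'=\varepsilon^{-3}(\varepsilon-\beta_k)\ge\varepsilon^{-2}/2 .$$

Moreover, $\ell_{y_i}(z_i)\ge\beta'(y_i)z_i$, and $0\le z_i\le G_i(u_{m+1})\le x$ by (6). Equation (9) therefore implies $z_i=O(\varepsilon^2)$ on $\Omega_i$. Thus a front advances by at most one subdomain per step.

(a) On the nodes $0,\dots,n$, let $A$ be tridiagonal, with diagonal $(1,2,\dots,2,1)$ and off-diagonal entries $-\mu$. Let $r$ be the unit vector at node $0$. Then $x_k$ is proportional to $\mathcal T_{n-k}(1/\mu)$, and $(A^{-1})_{nn}=(A^{-1})_{00}=x_0$.

By the preceding paragraph, $(u_n)_n\to0$. Hence $2\mathcal E(u_0)\to x_0$, while

$$2\mathcal E(u_n)\ge e_n^TAe_n\ge\frac{(e_n)_n^2}{(A^{-1})_{nn}}\to\frac{x_n^2}{x_0}.$$

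So the supremum is at least $\mathcal T_n(1/\mu)^{-2}$. Theorem 2(iii) gives equality.

(b) Take $(Au)_k=u_k-\mu u_{k-1}$, with indices modulo $N=n+2$, and let $r$ be the unit vector at node $0$. Then $x_k=\mu^kx_0$ for $0\le k<N$, and again $(u_n)_n\to0$.

(c) Add the identity to the above $\beta$. This yields the same iterates as adding it to the Laplacian. Let $r$ be the indicator of the region where the first coordinate is less than $1/4$.

The front advances by at most $2H$ per step. So $u_n\to0$ where the first coordinate exceeds $1/2$. On the other hand, $x\le\mathbf 1$, and $x$ depends only on the first coordinate. As $h\to0$, it converges uniformly to the positive solution of $-x''+x=\mathbf 1_{(0,1/4)}$ with Neumann conditions. □

## 4 Conclusion

For concave mildly nonlinear systems with M-matrix Jacobians, the global convergence theorem of [2] holds with explicit rates that require no upper bound on the slope or curvature of $\beta$. For symmetric matrices and regular splittings, the preconditioned Newton's method satisfies bounds of conjugate gradient type from any initial guess.

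The Chebyshev bound is sharp for Jacobi–Newton. On the model problem with overlap proportional to $H$, the RASPEN iteration count is optimal up to a logarithmic factor. We do not know the optimal count for small overlap in dimension $d\ge2$. Two-level methods, nonconcave nonlinearities and the overlapping two-step RAS/Newton scheme of [2] are not covered.
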